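\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tw}{{\rm tw}}

\title{Computing Stable Partitions of Symmetric Hedonic Games\\ on Subcubic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In symmetric additively separable hedonic games, finding an individually stable partition is PLS-complete, and finding a Nash-stable partition is PLS-complete already for maximum degree $7$.
We give polynomial-time algorithms for maximum degree $3$, with weights of arbitrary size and no bound on the number of coalitions.
Our main algorithm finds an individually stable partition in every such game.
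Its output is Nash-stable whenever each agent is tolerant (no enemy outweighs its best friend) or intolerant (each enemy outweighs all of its friends together).
The algorithm makes $O(n^6)$ moves, although best-response sequences in these games can be exponentially long.
A second algorithm finds a Nash-stable partition of a subcubic game if every agent with one friend and two enemies is tolerant.
Nash stability for subcubic games that satisfy neither condition remains open.
\end{abstract}

\section{Introduction}
This paper studies how hard it is to find a stable coalition structure when every agent has at most three acquaintances.

A symmetric \emph{additively separable hedonic game} (ASHG) is given by an undirected graph with positive and negative edge weights. The vertices are the agents. They split into coalitions, and each agent receives the total weight of its edges inside its own coalition. A partition is \emph{Nash-stable} if no agent can gain by changing its coalition. It is \emph{individually stable} if no agent can gain by a change that harms no member of the coalition it joins. Both kinds of partition always exist, since every profitable move raises the social welfare~\cite{BJ02}. However, this argument gives no polynomial bound on the number of moves, and both search problems are PLS-complete~\cite{GS19}.

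Hanaka, Kiya, Maei and Ono~\cite{HKMO19} asked whether small treewidth or small degree, each on its own, makes desirable partitions easy to find. For treewidth, they obtained a Nash-stable partition in time $\tw^{O(\tw)}n$ by maximizing the social welfare. For degree, they proved PLS-completeness at maximum degree $7$. Their algorithm covers maximum degree $2$, where the treewidth is at most $2$. Degree $3$ is the first case in which the treewidth is unbounded, and we know of no earlier polynomial-time algorithm for it under either stability concept.

If only two coalitions may form, the model is a signed version of \textsc{Local Max-Cut}. For that problem, Poljak~\cite{Poljak95} proved that every improving sequence on a cubic graph has length $O(n^2)$. His theorem does not carry over to hedonic games. An agent can leave for an empty coalition, and as we show, this makes exponentially long best-response sequences possible at degree $3$. A polynomial-time algorithm therefore has to choose its moves with care.

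\subsection{Our contribution}

\begin{table}[tbp]
\centering
\caption{Complexity of stability in symmetric ASHGs}\label{tb:summary}
\begin{tabular}{|l|l|l|c|}
\hline
Concept & Restriction & Complexity & Reference\\ \hline
Individually & none & PLS-complete & \cite{GS19}\\
stable & $\Delta\le 3$ & \textbf{P} & [Cor.\ref{cor:is}]\\ \hline
Nash-stable & none & PLS-complete & \cite{GS19}\\
 & $\Delta=7$ & PLS-complete & \cite{HKMO19}\\
 & treewidth $\tw$ & $\tw^{O(\tw)}n$ & \cite{HKMO19}\\
 & $\Delta\le 3$, no ambivalent agent & \textbf{P} & [Cor.\ref{cor:nash}]\\
 & $\Delta\le 3$, agents with one friend & \textbf{P} & [Th.\ref{thm:two}]\\
 & \quad and two enemies are tolerant & & \\ \hline
\end{tabular}
\end{table}

Table~\ref{tb:summary} lists the algorithmic results. Call an agent \emph{tolerant} if none of its enemies outweighs its best friend, \emph{intolerant} if each of its enemies outweighs all of its friends together, and \emph{ambivalent} otherwise.

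Our main result, Theorem~\ref{thm:main}, applies to every symmetric ASHG of maximum degree $3$. In polynomial time, it finds a partition in which a profitable move is possible only for an ambivalent agent, and only into a coalition that contains one of its enemies. This settles individual stability on subcubic graphs. It also settles Nash stability on subcubic graphs for any mixture of tolerant and intolerant agents. Such mixtures include weighted versions of the friend-oriented and enemy-oriented preferences of Dimitrov et al.~\cite{DBHS06}. The bound on the number of moves does not depend on the weights.

The algorithm groups the coalitions into pairs, which we call \emph{camps}, and gives priority to certain moves inside a camp. Its analysis has three steps.
First, every agent has a fixed threshold such that it leaves a camp only with utility at most the threshold, and enters one only with utility at least the threshold. This gives each camp its own nondecreasing potential, and it implies that at most $n+1$ camps ever see an internal move.
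Second, camps stay ordered by age along suitable walks in the graph. Hence they disturb one another only $O(n^2)$ times.
Third, between two disturbances, a counting argument bounds the number of moves inside each camp.

We add two further results. Theorem~\ref{thm:two} finds a Nash-stable partition of a subcubic game with $O(n^2)$ moves if every agent with one friend and two enemies is tolerant. It admits ambivalent agents that have two friends. Theorem~\ref{thm:exp} gives an exponentially long best-response sequence in a subcubic game without ambivalent agents.

We do not settle Nash stability on all subcubic graphs. The case left open is a game that contains both an ambivalent agent and a non-tolerant agent with one friend and two enemies, possibly the same agent.

\subsection{Related work}
Nash stability and individual stability were introduced by Bogomolnaia and Jackson~\cite{BJ02}. Gairing and Savani~\cite{GS19} classify many stability concepts in symmetric ASHGs as polynomial or complete for the class PLS of Johnson, Papadimitriou and Yannakakis~\cite{JPY88}. Among their positive results is individual stability with at most two coalitions. Algorithms for sparse hedonic games have mostly relied on tree-like structure; see Igarashi and Elkind~\cite{IE16} for forests, and Peters~\cite{Peters16} and Hanaka and Lampis~\cite{HL22} for bounded treewidth.

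\textsc{Local Max-Cut} is PLS-complete~\cite{SY91}, even at maximum degree $5$~\cite{ET11}, and it has exponentially long improving sequences at degree $4$~\cite{MT10}. The work closest to ours is Poljak's bound for degree $3$~\cite{Poljak95}. The bound on flips in Theorem~\ref{thm:two} is the signed form of his result. We prove it by a counting lemma that also applies when agents enter and leave the two coalitions. The last step of the main proof replaces weights by small integers in the same order, a standard device that is used, for example, in~\cite{KCJ20,HHH26}. Theorem~\ref{thm:exp} follows the familiar plan of doubling the number of moves at each stage, as in~\cite{MT10}.

\section{Preliminaries}
Throughout, $G=(V,E,w)$ is a simple undirected graph with $n$ vertices, $m$ edges, nonzero integer edge weights and maximum degree $\Delta\le 3$. The \emph{strength} of an edge $e$ is $|w_e|$.

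\subsection{Hedonic game}
A neighbor $u$ of an agent $v$ is a \emph{friend} of $v$ if $w_{uv}>0$, and an \emph{enemy} of $v$ otherwise. The \emph{value} of a coalition $C$ for $v$ is $\sum_{u\in C\cap N(v)}w_{uv}$, and the \emph{utility} of $v$ in a partition is the value of its own coalition. A \emph{move} takes one agent to another coalition, called the \emph{target}. The target may be empty. A move is a \emph{deviation} if it strictly increases the utility of the mover. A deviation also increases the total weight of the edges inside coalitions, so every sequence of deviations is finite.

\begin{definition}[Stability]
A partition is \emph{Nash-stable} if it admits no deviation. It is \emph{individually stable} if the target of every deviation contains an enemy of the mover.
\end{definition}

\begin{definition}[Tolerance]
An agent $v$ is \emph{tolerant} if for each enemy $z$ of $v$ there is a friend $x$ of $v$ with $|w_{vz}|\le w_{vx}$. It is \emph{intolerant} if it has an enemy and, for each enemy $z$, the strength $|w_{vz}|$ exceeds the total weight of the edges from $v$ to its friends. Every other agent is \emph{ambivalent}.
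\end{definition}

On a subcubic graph, an ambivalent agent has one of two forms. Either it has two friends of weights $p\ge q$ and an enemy of strength $r$ with $p<r\le p+q$, or it has one friend of weight $p$ and two enemies of strengths $s\le p<r$.

\subsection{Types of agents}\label{sec:types}
Both algorithms begin with two normalizations.

First, we delete the agents that have no friend, and we make them singletons at the end. They have no deviation. Their coalitions have value at most $0$ for everybody, so nobody wants to join them, since our algorithms leave all utilities nonnegative. The deletion removes only negative edges.

Second, we number the edges $e_0,\dots,e_{m-1}$ and replace $w_{e_i}$ by $2^m w_{e_i}+2^i$. Now no nontrivial sum of weights with coefficients in $\{-1,0,1\}$ is zero, and every such sum that was nonzero keeps its sign. In particular, every deviation for the old weights is a deviation for the new ones.

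Under both steps, tolerant agents stay tolerant and no intolerant agent becomes ambivalent. Thus it suffices to prove our algorithmic results for normalized games. In such a game each agent $v$ has a unique \emph{best friend} $\pi(v)$, and we write $p(v)=w_{v\pi(v)}$. Each agent has exactly one of the following types.
\begin{itemize}
\item A \emph{follower} is an agent for which $p(v)$ exceeds the total strength of its other edges. Followers are tolerant.
\item A \emph{balanced} agent is a tolerant agent that is not a follower. It has degree $3$, and its edge to $\pi(v)$ is stronger than each of its other two edges but weaker than their sum.
\item A \emph{gate} is an intolerant agent with two friends.
\item A \emph{waverer} is an ambivalent agent with two friends.
\item A \emph{loner} is an agent that has one friend and is not tolerant.
\end{itemize}
For a follower, the coalition of $\pi(v)$ always has positive value, and larger value than any other coalition.

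\subsection{Flips and tokens}
Consider a set $K$ of agents that is divided into two coalitions, its \emph{sides}, which may be empty. A \emph{flip} is a move from one side to the other. An edge with both ends in $K$ carries a \emph{token} if it is positive and its ends are on different sides, or if it is negative and its ends are on the same side. A flip of $v$ removes the tokens on the edges from $v$ to $K$ and creates tokens on the remaining edges from $v$ to $K$. It is a deviation exactly when the edges that lose a token have larger total strength than those that get one.

For a flip of $v$ and a neighbor $u$, let $\delta_u$ be $1$ if the flip creates a token on $\{v,u\}$, $-1$ if it removes one, and $0$ if $u\notin K$. Over a given period, let $\varphi_v(u)$ be the sum of $\delta_u$ over all flips of $v$ in $K$. If only flips create tokens during the period, then
\begin{equation}\label{eq:edge}
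\varphi_v(u)+\varphi_u(v)\ge -1\qquad\text{for every edge }\{u,v\},
\end{equation}
because the edge starts with at most one token. This remains true if agents leave $K$, which can only destroy tokens.

\begin{lemma}\label{lem:count}
Let integers $\varphi_v(u)$ satisfy \eqref{eq:edge}, and call $u$ an \emph{output} of $v$ if $\varphi_v(u)>0$. Suppose that every agent $v$ satisfies one of the following conditions.
\begin{description}
\item[(D)] It has a neighbor $x$ such that $\varphi_v(u)\le-\varphi_v(x)$ for every output $u$, and $|w_{vx}|$ exceeds the total strength of the edges from $v$ to its outputs.
\item[(T)] It has three neighbors $x,y,z$ such that $|w_{vx}|<|w_{vy}|+|w_{vz}|$, every output $u\in\{y,z\}$ has $|w_{vu}|<|w_{vx}|$, and
\begin{equation}\label{eq:T}
\begin{gathered}
\varphi_v(x)+\varphi_v(y)\le 0,\qquad \varphi_v(x)+\varphi_v(z)\le 0,\\
\varphi_v(x)+\varphi_v(y)+\varphi_v(z)\le 0 .
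\end{gathered}
\end{equation}
\end{description}
Then $|\varphi_v(u)|\le 6n+2$ for all adjacent $v$ and $u$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the largest of the numbers $\varphi_v(u)$. By \eqref{eq:edge}, it suffices to show $\Phi\le 6n+1$. Suppose not. There are at most $3n$ of these numbers, so there is an integer $t$ with $\Phi-3n\le t\le\Phi$ such that none of them equals $t-1$. We have $t>0$ and $2t-1>\Phi$.

Call an arc $(v,u)$ \emph{busy} if $\varphi_v(u)\ge t$. There is at least one busy arc. If $\varphi_v(u)\le -t$, then $\varphi_u(v)\ge t-1$ by \eqref{eq:edge}, so $(u,v)$ is busy by the choice of $t$.

Suppose that some busy arc leaves $v$. We claim that the busy arcs entering $v$ have larger total strength than those leaving $v$.
Under (D), we have $\varphi_v(x)\le -t$, so $(x,v)$ is busy, and it outweighs all arcs from $v$ to its outputs.
Under (T), suppose first that $(v,x)$ is busy. Then $\varphi_v(y),\varphi_v(z)\le -t$. Hence $(y,v)$ and $(z,v)$ are busy, no other busy arc leaves $v$, and the claim follows.
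Otherwise $(v,y)$ or $(v,z)$ is busy, so $\varphi_v(x)\le -t$ and $(x,v)$ is busy. They are not both busy, since this would give $\varphi_v(x)\le -2t$ and $\varphi_x(v)\ge 2t-1>\Phi$. The claim follows again.

Every busy arc leaves one agent and enters one agent, so summing over all agents gives a contradiction.
\end{proof}

To verify \eqref{eq:T}, we use the following notion. For an agent $v$ with neighbors $x,y,z$, call a flip \emph{regular} if one of the following holds:
\begin{itemize}
\item $\delta_x=-1$ and $(\delta_y,\delta_z)\ne(1,1)$;
\item $(\delta_x,\delta_y,\delta_z)=(1,-1,-1)$;
\item $\delta_x=0$, and $\delta_y,\delta_z$ are nonpositive and not both zero.
\end{itemize}
A regular flip has $\delta_x+\delta_y\le0$, $\delta_x+\delta_z\le 0$, $\delta_x+\delta_y+\delta_z\le0$ and $3\delta_x+2\delta_y+2\delta_z\le-1$. Hence, if all flips of $v$ are regular, then \eqref{eq:T} holds and the number of these flips is at most $-3\varphi_v(x)-2\varphi_v(y)-2\varphi_v(z)$. Note that if $x\in K$ and the edge $\{v,x\}$ is stronger than each of the other two edges but weaker than their sum, then every flip of $v$ that is a deviation is regular.

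\section{Nash-stable with two coalitions}
We first treat a case in which two coalitions suffice for the agents that have a friend.

\begin{theorem}\label{thm:two}
Consider a symmetric ASHG with $\Delta\le3$ in which every agent with one friend and two enemies is tolerant. A Nash-stable partition can be found in polynomial time, using $O(n^2)$ moves.
\end{theorem}
\begin{proof}
Normalize the game, let $K=V$, and put all agents on one side. Perform flips that are deviations for as long as possible.

For an agent $v$, let $\{v,x\}$ be its strongest edge. If this edge outweighs the other edges of $v$ together, then every flip of $v$ has $\delta_x=-1$. So (D) holds, and $v$ flips $-\varphi_v(x)$ times. Otherwise all flips of $v$ are regular and (T) holds. By Lemma~\ref{lem:count}, each agent flips $O(n)$ times.

At the end, every agent is on its better side. It remains to see that no agent prefers an empty coalition, that is, that some side has nonnegative value for it. This is clear if some side contains none of its enemies. Otherwise the agent has one friend and one enemy on each side. It is then tolerant, so the side of its friend has nonnegative value.
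\end{proof}

The argument fails for a loner with one enemy on each side, which may need a third coalition. Its friend may follow it there, and so the new coalition can spread through the graph. The next section controls this process.

\section{Individually stable and Nash-stable}

\begin{theorem}\label{thm:main}
Given a symmetric ASHG with $\Delta\le 3$, one can find in polynomial time, using $O(n^6)$ moves, a partition with the following property: every deviation is made by an ambivalent agent, and its target contains an enemy of that agent.
\end{theorem}

\begin{corollary}\label{cor:is}
An individually stable partition of a symmetric ASHG with $\Delta\le3$ can be found in polynomial time.
\end{corollary}

\begin{corollary}\label{cor:nash}
A Nash-stable partition of a symmetric ASHG with $\Delta\le3$ and no ambivalent agent can be found in polynomial time.
\end{corollary}

Both corollaries are immediate from the theorem. In the rest of this section, the game is normalized as in Section~\ref{sec:types}.

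\subsection{The algorithm}
Each agent belongs to a \emph{camp}, and each camp has two sides. The coalitions are the sides of the camps. Camps are numbered $0,1,2,\dots$ in the order in which they are opened, and we identify a camp with its number. Initially all agents are on one side of camp $0$. Every move is either a flip inside a camp or a \emph{change of camp}.

A move is \emph{allowed} if the mover is tolerant or the target contains none of its enemies. The algorithm repeats the following rules until neither applies.
\begin{description}
\item[Rule 1.] Suppose that the flip of an agent $v$ is a deviation, and that either $v$ is a gate, or $v$ is tolerant and $\pi(v)$ is in the camp of $v$. Then $v$ flips.
\item[Rule 2.] If Rule 1 applies to no agent, choose any agent that has an allowed deviation, and let it make an allowed move of largest value. If this value is $0$, the agent \emph{goes alone}: it opens a new camp with the next unused number.
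\end{description}
All these moves are deviations, so the algorithm terminates. They are also allowed, because a gate never gains by joining its enemy. Note that Rule 2 can produce flips as well.

The final partition admits no allowed deviation. In particular, all utilities are nonnegative. A coalition containing an enemy of an intolerant agent has negative value for that agent. So every remaining deviation takes an ambivalent agent to one of its enemies, as Theorem~\ref{thm:main} requires. It remains to bound the number of moves.

\begin{lemma}\label{lem:shape}
Suppose that $v$ moves by Rule 2. If $v$ goes alone, then it is a loner. Otherwise its target $C$ satisfies the following.
\begin{enumerate}[(a)]
\item If $\pi(v)\notin C$, then $v$ is not a follower, it has at least two friends, $C$ contains all of its friends other than $\pi(v)$, and its enemy, if it has one, is in the coalition of $\pi(v)$.
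\item If $C$ contains an enemy of $v$, then $v$ is tolerant and $\pi(v)\in C$. If moreover $v$ is balanced and has two friends, then $C$ contains both friends.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a coalition \emph{available} if it contains $v$ or is the target of an allowed move of $v$. The chosen target has the largest value among the available coalitions.

Suppose that $v$ goes alone. Then its utility is negative, so it is with an enemy, and no available coalition has positive value.
If $v$ is tolerant, then the coalition of $\pi(v)$ is available, so it must contain two enemies of $v$. Then it is the coalition of $v$, and Rule 1 applies to $v$.
If $v$ is a gate, then Rule 1 applies as well.
If $v$ is a waverer, then one of its friends is outside its coalition, and the coalition of this friend is available and has positive value.
Each case is a contradiction, so $v$ is a loner.

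Now suppose that $v$ does not go alone. Then $C$ has positive value and contains a friend of $v$.
For (a), the agent is not a follower and has a second friend. If it has three friends, then the coalition of $\pi(v)$ is available and has value at least $p(v)$, so $C$ contains both other friends. If it has two friends, then $C$ has value less than $p(v)$, so the coalition of $\pi(v)$ must contain its enemy.
For (b), the agent is tolerant because the move is allowed, and $\pi(v)\in C$ by (a). Suppose that $v$ has a second friend $y\notin C$, and let $z\in C$ be its enemy. The coalition of $y$ is available and has value $w_{vy}$. Hence $p(v)-|w_{vz}|>w_{vy}$, and $v$ is a follower.
\end{proof}

\subsection{Lasting camps}
Let $\sigma(v)$ be the total weight of the edges from $v$ to its friends other than $\pi(v)$. The \emph{threshold} of $v$ is
\[
\theta(v)=\min\{p(v),\sigma(v)\}.
\]

\begin{lemma}\label{lem:threshold}
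When $v$ changes camp, its utility is at most $\theta(v)$ before the move and at least $\theta(v)$ after it. The latter inequality is strict if the target contains $\pi(v)$ and $v$ is a follower or has at most two friends.
\end{lemma}
\begin{proof}
The move is made by Rule 2. If $v$ goes alone, then it is a loner, $\theta(v)=0$, and its utility rises from a negative number to $0$. So let $v$ move to a nonempty coalition $C$.

We first bound the old utility. Suppose that $\pi(v)$ is in the old coalition. By Lemma~\ref{lem:shape}(a), all other friends are in $C$. So the old utility is at most $p(v)$, and it is less than the new utility, which is at most $\sigma(v)$. Suppose next that $\pi(v)$ is not in the old coalition. Then the old utility is at most $\sigma(v)$. It could exceed $p(v)$ only if the old coalition contained two other friends, but then $v$ would have no deviation.

We now bound the new utility. If $\pi(v)\notin C$, then it equals $\sigma(v)$ by Lemma~\ref{lem:shape}(a). Let $\pi(v)\in C$. The new utility of a follower exceeds $\sigma(v)$. That of an agent with one friend exceeds $0=\theta(v)$, and that of an agent with three friends is at least $p(v)$. Finally, let $v$ have two friends and not be a follower, so that $\theta(v)=\sigma(v)<p(v)$. If $C$ contains no enemy, the new utility is at least $p(v)$. If $C$ contains the enemy $z$, then by Lemma~\ref{lem:shape}(b) the agent is tolerant, and its new utility is $p(v)+\sigma(v)-|w_{vz}|>\sigma(v)$.
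\end{proof}

Define the \emph{surplus} of a camp as the total weight of the edges inside its two coalitions, minus the sum of the thresholds of its members. Call a camp \emph{lasting} if it is camp $0$, or if its surplus is positive at some time during the run.

\begin{lemma}\label{lem:lasting}
There are at most $n+1$ lasting camps, and every flip takes place in a lasting camp. If a follower or an agent with at most two friends enters a camp by joining its best friend, then this camp is lasting.
\end{lemma}
\begin{proof}
A camp other than camp $0$ is opened by a loner, whose threshold is $0$. So it starts with surplus $0$. By Lemma~\ref{lem:threshold}, its surplus does not decrease when an agent enters or leaves. The surplus strictly increases at every flip in the camp, and at every entry of the stated kind. This proves the last two assertions.

An empty camp has surplus $0$. Hence a camp other than camp $0$ whose surplus has become positive is never empty again. At the end of the run there are at most $n$ nonempty camps.
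\end{proof}

\subsection{Special moves}
Call a tolerant agent \emph{loyal} if it is a follower, or has exactly one friend, or has an enemy that is a gate. A loyal agent never goes alone, and it is a follower or has at most two friends. The next lemma is the reason for the priority of Rule 1.

\begin{lemma}\label{lem:loyal}
A loyal agent $v$ changes camp only when $\pi(v)$ is outside the camp that $v$ leaves.
\end{lemma}
\begin{proof}
Suppose that $v$ changes camp while $\pi(v)$ is in its old camp. Then the target does not contain $\pi(v)$. By Lemma~\ref{lem:shape}(a), $v$ is not a follower and has at least two friends. So it has an enemy $z$ that is a gate, and a second friend $y$. By the same lemma, $y$ is in the target, which lies in another camp, and $z$ is in the coalition of $\pi(v)$.

Rule 1 does not apply to $z$, so $v$ and $z$ are on different sides of their camp. Thus $v$ has utility $0$, while a flip would give it $p(v)-|w_{vz}|>0$. Then Rule 1 applies to $v$, a contradiction.
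\end{proof}

We call a move \emph{special} if it is of one of the following kinds.
\begin{description}
\item[(S1)] An agent $v$ enters a lasting camp that contains both $\pi(v)$ and another friend of $v$.
\item[(S2)] A loyal agent enters or leaves a lasting camp.
\item[(S3)] The move separates two enemies, neither of which is tolerant.
\end{description}

\begin{lemma}\label{lem:special}
There are $O(n^2)$ special moves.
\end{lemma}
\begin{proof}
Two non-tolerant enemies never join each other, so there are at most $m$ moves of kind (S3).

For the other two kinds, fix an agent $v$ and, if it has at least two friends, a friend $y\ne\pi(v)$. We build a walk $\dots,v_{-1},v_0,v_1,\dots$ along positive edges. Put $v_0=v$, $v_{-1}=\pi(v)$ and $v_1=y$. If $v$ has only one friend, then $v_0$ is the right end of the walk. Extend the walk in each direction as follows. On reaching an agent with only one friend, stop. On reaching any other agent $u$ from $\pi(u)$, continue to another friend of $u$. On reaching it from a friend other than $\pi(u)$, continue to $\pi(u)$. The walk may repeat agents and may be infinite.

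The two walk neighbors of an interior position $i$ are $\pi(v_i)$ and another friend of $v_i$. By Lemma~\ref{lem:shape}, whenever $v_i$ changes camp, either it joins the coalition of one of its walk neighbors, or $i$ is an end of the walk and $v_i$ opens a new camp.

We maintain an integer $h(i)$ at each position such that
\begin{center}
$h$ is nondecreasing along the walk, and $|h(i)|$ is the camp of $v_i$.
\end{center}
Initially $h$ is zero everywhere. When $v_i$ changes camp by joining a walk neighbor, copy the number of that neighbor to position $i$, preferring $\pi(v_i)$ if both neighbors qualify. When $v_i$ opens camp $K$, put $h(i)=-K$ at the left end of the walk and $h(i)=K$ at the right end. All positions of the mover are updated at once. They are pairwise non-adjacent, so the invariant is preserved. Every update copies a number that is present or uses the number of a newly opened camp. Hence, once camp $K$ has been opened, any number of absolute value at most $K$ that is absent from the walk stays absent.

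\paragraph*{Moves of kind (S1):}
Suppose that $v$ enters camp $K$ while $\pi(v)$ and $y$ are in $K$. Before the move, $|h(-1)|=|h(1)|=K\ne|h(0)|$, and therefore $h(-1)=-K<h(0)<K=h(1)$. After the move, no number strictly between $-K$ and $K$ is present, and none can reappear. So this happens at most once for each triple $(v,y,K)$. By Lemma~\ref{lem:lasting}, there are $O(n^2)$ moves of kind (S1).

\paragraph*{Moves of kind (S2):}
Let $v$ be loyal. Call a change of camp of $v$ a \emph{left move} if $v$ joins $\pi(v)$, and a \emph{right move} otherwise. A left move decreases $h(0)$ to $h(-1)$. Before a right move we have $h(-1)<h(0)<h(1)$, where the first inequality is Lemma~\ref{lem:loyal}. The right move increases $h(0)$ to $h(1)$, and all numbers $c$ with $h(0)\le c<h(1)$, taken before the move, are absent from then on.

It follows that $v$ acquires each number $c$ by a left move at most once. Indeed, before a second such move, $h(0)$ would have to rise from at most $c$ to more than $c$, and this would remove $c$ for good. By Lemma~\ref{lem:lasting}, every left move enters a lasting camp, so there are at most $2(n+1)$ left moves. Each right move out of a lasting camp $K$ removes $K$ or $-K$ for good, so there are at most $2(n+1)$ of these as well.

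Thus $v$ leaves a lasting camp at most $4(n+1)$ times. All but at most one of its entries into lasting camps are followed by such a departure. Summing over the loyal agents gives $O(n^2)$ moves of kind (S2).
\end{proof}

\subsection{The number of moves}
A \emph{phase} is a maximal sequence of consecutive moves none of which is special.

\begin{lemma}\label{lem:phase}
In one phase, each agent flips $O(n)$ times in each lasting camp.
\end{lemma}
\begin{proof}
Fix a phase and a lasting camp $K$. We consider the tokens of $K$, and the numbers $\varphi_v(u)$ for the flips in $K$ during this phase.

We first show that an agent $v$ entering $K$ during the phase creates no token. This is clear if $v$ opens the camp, so let it join a nonempty coalition $C$. A token on a positive edge would require a friend of $v$ in $K\setminus C$. Since $C$ contains either $\pi(v)$ or all other friends of $v$, the move would be of kind (S1). A token on a negative edge would require an enemy of $v$ in $C$. By Lemma~\ref{lem:shape}(b), either $v$ would be loyal or $C$ would contain two friends of $v$, so the move would be of kind (S2) or (S1). Hence only flips create tokens, and \eqref{eq:edge} holds.

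Next we check the hypothesis of Lemma~\ref{lem:count} for each agent $v$, and we bound its number of flips in terms of $\varphi_v$. Write $x=\pi(v)$.

\paragraph*{Follower:}
Every flip joins $x$, so $\delta_x=-1$. Hence (D) holds, and $v$ flips $-\varphi_v(x)$ times.

\paragraph*{Loner:}
Every flip is made by Rule 2 and joins $x$ but no enemy. So $\delta_x=-1$ and no token is created. The agent has no outputs, so (D) holds, and it flips $-\varphi_v(x)$ times.

\paragraph*{Balanced agent:}
A flip made while $x\in K$ is regular, as noted after Lemma~\ref{lem:count}. A flip made while $x\notin K$ is made by Rule 2. By Lemma~\ref{lem:shape}(a), it joins all other friends and no enemy. So it has $\delta_x=0$, creates no token and removes at least one, and it is regular too. Hence (T) holds.

\paragraph*{Waverer:}
Let $y$ be the second friend and $z$ the enemy. Every flip is made by Rule 2 and has $\delta_z\le0$, so $z$ is not an output. If the flip joins $x$, then $\delta_x=-1$. Otherwise it joins $y$, and $z$ is in the coalition of $x$. This coalition is either the one that $v$ leaves or lies outside $K$, so $(\delta_x,\delta_y,\delta_z)$ is $(1,-1,-1)$ or $(0,-1,0)$. All flips are regular. Since $w_{vy}<w_{vx}<|w_{vz}|$, condition (T) holds.

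\paragraph*{Gate:}
Let $y$ be the second friend and $z$ the enemy. A flip of $v$ while $z\in K$ has $\delta_z=-1$, because $v$ never joins $z$.

Suppose first that some flip of $v$ in the phase is made while $z\in K$. This flip separates $v$ from $z$ and is not of kind (S3), so $z$ is tolerant. As an enemy of a gate, $z$ is loyal. The phase contains no move of kind (S2), so $z$ is in $K$ throughout the phase. Hence every flip of $v$ has $\delta_z=-1$. Condition (D) holds with the neighbor $z$, since $|w_{vz}|>w_{vx}+w_{vy}$, and $v$ flips $-\varphi_v(z)$ times.

Otherwise every flip of $v$ has $\delta_z=0$. Then it has $\delta_x=-1$, or it has $\delta_x=0$ and $\delta_y=-1$. So $y$ is the only possible output, and $\varphi_v(y)\le-\varphi_v(x)$. Condition (D) holds with the neighbor $x$, and $v$ flips at most $-2\varphi_v(x)-\varphi_v(y)$ times.

\medskip
By Lemma~\ref{lem:count}, all numbers $\varphi_v(u)$ have absolute value at most $6n+2$. In each case above, the number of flips is therefore at most $7(6n+2)$.
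\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:special}, there are $O(n^2)$ phases. By Lemmas~\ref{lem:lasting} and~\ref{lem:phase}, each phase contains $O(n^3)$ flips. Including the special moves, there are $O(n^5)$ flips in total. When a follower changes camp, it enters a lasting camp by Lemma~\ref{lem:lasting}, so this is a special move. It remains to count the changes of camp by agents that are not followers.

Rank the edges from $1$ to $m$ by increasing strength. Call an edge \emph{satisfied} if it is positive and lies inside a coalition, or is negative and joins two coalitions. Let $\Psi$ be the sum of $m+\mathrm{rank}(e)$ over the satisfied edges $e$. Then $0\le\Psi\le2m^2$, and any move changes $\Psi$ by at most $6m$.

We claim that $\Psi$ increases whenever a non-follower $v$ changes camp. The move satisfies some edges of $v$ and gives up others, and the former have larger total strength. If it gives up no edge, or gives up one and satisfies two, then $\Psi$ increases. If it exchanges one edge for another, the new edge has higher rank, so $\Psi$ increases again.

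The only other possibility is that the move satisfies one edge and gives up two. The satisfied edge is then stronger than the other two together. This cannot happen for a balanced agent or a waverer. A gate would have to be leaving its enemy, but then Rule 1 would have applied. A loner never joins an enemy, so it gives up at most one edge. This proves the claim.

Hence there are at most $2m^2+6m\cdot O(n^5)=O(n^6)$ such moves. The next move can always be found by comparing $O(n)$ sums of at most three weights, so the algorithm runs in polynomial time.
\end{proof}

The proof uses the restriction on ambivalent agents in an essential way. A waverer that joined both of its friends and its enemy would enter a camp with utility below its threshold, contrary to Lemma~\ref{lem:threshold}. An ambivalent loner that joined its weaker enemy could create a token without making a special move, so the proof of Lemma~\ref{lem:phase} would fail. We do not know how to allow these two moves and keep a polynomial bound.

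\section{Best responses}
A \emph{best response} is a deviation whose target has the largest possible value. The following result shows that an arbitrary sequence of best responses cannot replace our algorithms, even for games that satisfy the hypotheses of both Theorem~\ref{thm:two} and Corollary~\ref{cor:nash}.

\begin{theorem}\label{thm:exp}
For every $k\ge1$, there is a symmetric ASHG with $4k+2$ agents, maximum degree $3$ and treewidth $2$ that admits a sequence of at least $2^k$ best responses starting from the partition into singletons. In this game no agent is ambivalent, and every agent has at most one enemy.
\end{theorem}
\begin{proof}
The agents are, in this order,
\[
g_0,\quad s_1,d_1,e_1,g_1,\quad\dots,\quad s_k,d_k,e_k,g_k,\quad s_{k+1}.
\]
For $1\le i\le k$, put $\lambda_i=9^{k-i}$ and
\[
w_{g_{i-1}s_i}=9\lambda_i,\quad w_{s_id_i}=3\lambda_i,\quad w_{s_ie_i}=5\lambda_i,\quad w_{d_ig_i}=2\lambda_i,\quad w_{e_ig_i}=-4\lambda_i .
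\]
Finally, put $w_{g_ks_{k+1}}=1$, so that $w_{g_is_{i+1}}=\lambda_i$ for all $1\le i\le k$. The graph is a chain of $4$-cycles joined by bridges. The agents $g_1,\dots,g_k$ are gates. All other agents are followers, with $\pi(s_i)=g_{i-1}$ and $\pi(d_i)=\pi(e_i)=s_i$. For a follower that is not with its best friend, joining that friend is a best response.

We define a sequence $R_i$ of best responses that can be performed whenever the coalition $C$ of $s_i$ contains no agent later than $s_i$. Only agents later than $s_i$ move in it. The sequence $R_{k+1}$ is empty, and for $i\le k$ the sequence $R_i$ is as follows.
\begin{enumerate}
\item The agents $d_i$, $g_i$ and $s_{i+1}$ join $C$, in this order. The move of $g_i$ is a best response, since $C$ has value $2\lambda_i$ for it and every other coalition has value at most $\lambda_i$.
\item Perform $R_{i+1}$.
\item The agent $e_i$ joins $C$. Now $C$ contains all neighbors of $g_i$ and has value $-\lambda_i$ for it, so $g_i$ moves to an empty coalition. Then $s_{i+1}$ joins $g_i$.
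\item Perform $R_{i+1}$.
\end{enumerate}
In steps 2 and 4, the coalition of $s_{i+1}$ contains no later agent, as required. The lengths satisfy $|R_i|=2|R_{i+1}|+6$, so $|R_1|\ge2^k$. The partition into singletons satisfies the requirement of $R_1$.
\end{proof}

\end{document}
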